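# The Exact-Score Lévy-Itô Sampler Multiplies Smooth Light Tails by 1/(α−1)

Claude

*Autonomous unpublished manuscript*

## Abstract

The Lévy-Itô Model (LIM) generates data with isotropic $\alpha$-stable noise, $1<\alpha<2$, and its stochastic sampler omits one term of the time-reversal formula. We determine what this omission does to rare events when the sampler runs in continuous time with the exact fractional score. Let the data density $\mu$ on $\mathbb R^d$ be a mixture of uniformly smooth, decaying components whose centres have tail probability $o(R^{-(d+\alpha-1)})$. Every Gaussian smoothing of a law with a finite moment of order $d+\alpha-1$ is an example. We prove that the generated density satisfies $\nu\le C\mu$ and
$$\nu(x)=\Big(\frac1{\alpha-1}+o(1)\Big)\mu(x),\qquad |x|\to\infty .$$
The limiting factor depends on neither the data nor the dimension. A smooth minority mode of weight $w$ at a large distance $R$ is oversampled by approximately the same factor, provided $wR^{d+\alpha-1}$ is small and the horizon is long. We also compute the first-order correction at such a mode. It shows that the tail condition is sharp: $o$ cannot be replaced by $O$.

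## 1 Introduction

Heavy-tailed noise was brought into score-based generative models largely to improve the coverage of rare data. In the Lévy-Itô Model of Yoon, Park, Kim and Lim [1], the reverse-time equation has three parts: a drift given by the fractional score, a stable noise, and a data-dependent term $d\bar Z_t$. The sampler keeps the first two. Popov et al. [2] pointed out that it is therefore only an approximate inverse, and constructed other samplers with exact marginals.

We ask what the original sampler generates in the places that motivated it, namely in the tails and at rare modes. Two answers are plausible. The sampler makes large jumps until the last moment, so it might leave a polynomial tail. It also injects more noise than its drift can balance, so it might flatten the density. A Brownian sampler with excess noise, for example, turns a Gaussian into a wider Gaussian.

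For smooth, light-tailed data, neither happens. The shape of the tail is reproduced with vanishing relative error, however thin the tail is. Its mass is multiplied by $1/(\alpha-1)$.

Our contributions concern the continuous-time sampler with the exact score, in any fixed dimension, for the smooth mixtures defined in Section 4.1.

- We prove that the sampler converges at time zero, that $\nu\le C\mu$, and that $\nu/\mu\to1/(\alpha-1)$, when the centres have tail $o(R^{-(d+\alpha-1)})$. No lower bound on $\mu$ is needed.
- We give a non-asymptotic pointwise estimate. It determines the weight and shape of a distant minority mode when $wR^{d+\alpha-1}$ is small and the horizon is long.
- We find the first-order distortion of such a mode, and use it to construct data with tail $O(R^{-(d+\alpha-1)})$ for which $\nu/\mu$ has no limit.

## 2 Related works

The exact reversal of a jump process has a state-dependent jump kernel [3]. LIM [1] approximates it by an equation with additive noise. Popov et al. [2] showed that the drift $(1+\eta)S_t$ together with noise intensity $\eta$ reproduces the forward marginals. The coefficients of LIM lie outside this family. To our knowledge, the tails of its terminal law have not been determined. A discrete-time stable model was introduced in [4].

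The closest result on tails is due to Hammani and Boyer [5]. They prove Wasserstein bounds for the exact family of [2], and show that its output has tail index $\alpha$ at every positive stopping time. Our estimate is pointwise, relative to the target, and uniform down to time zero, where the polynomial tail of the noise disappears. It covers the drift of LIM with every noise intensity, including one member of the exact family.

The stationary version of the fractional score is the drift of fractional Langevin dynamics [6]. Huang, Majka and Wang [7] used its strong inward pull at infinity to prove ergodicity, and we use the same far-field behaviour. Comparison at a contact point, with near and far jumps treated separately, is a standard tool for nonlocal equations [8]. Here the far jumps are evaluated by conservation of mass, which produces the constant.

## 3 Background

### 3.1 Stable kernels and the fractional score

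Fix $d\ge1$ and $1<\alpha<2$. Let $L_t$ be the isotropic stable process with characteristic function $e^{-t|\xi|^\alpha}$ and density $f_t$. Its Lévy density and generator are
$$k(x)=\kappa|x|^{-d-\alpha},\qquad \mathcal Lu(x)=\mathrm{p.v.}\!\int(u(y)-u(x))k(x-y)\,dy .$$
We use the classical bounds
$$f_t(x)\asymp t(t^{1/\alpha}+|x|)^{-d-\alpha},\qquad |\nabla^jf_t(x)|\le C_j\,t(t^{1/\alpha}+|x|)^{-d-\alpha-j}.\tag{1}$$
The first is from [9]. The second follows from the first and the identity $\nabla f_t^{(d)}=-2\pi x f_t^{(d+2)}$ between the radial kernels in dimensions $d$ and $d+2$ [10].

Let $X_0\sim\mu$ and $p_t=\mu*f_t$. The fractional score is $S_t=(-\Delta)^{(\alpha-2)/2}\nabla p_t/p_t$. Theorem 4.4 of [1] gives
$$b_t(x):=\alpha S_t(x)=\frac{m_t(x)-x}{t},\qquad m_t(x)=\mathbb E[X_0\mid X_0+L_t=x].\tag{2}$$
Put $\mathcal Ju(x)=\int(y-x)(u(y)-u(x))k(x-y)\,dy$. This operator has Fourier multiplier $i\alpha\xi|\xi|^{\alpha-2}$, so
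$$J_t:=p_tb_t=\mathcal Jp_t,\qquad \nabla\cdot J_t=\alpha\mathcal Lp_t=\alpha\,\partial_tp_t.\tag{3}$$

### 3.2 The sampler

For a horizon $T\ge1$ and a noise intensity $\lambda>0$, let
$$Y_t=Y_T+\int_t^Tb_s(Y_s)\,ds+\lambda^{1/\alpha}L'_{T-t},\qquad 0<t\le T,\qquad Y_T\sim f_{1+T},\tag{4}$$
where $L'$ is an independent copy of $L$. We write $q_t$ for the density of $Y_t$.

**LIM is the case $\lambda=1$.** To see this, divide equation (4) of [1] by its signal coefficient $a$ and use $a^{-\alpha}-1$ as the clock. The unit stable prior becomes $f_{1+T}$, and the output is unchanged. The noise schedule enters only through $T$.

The case $\lambda=\alpha-1$ belongs to the exact family of [2]. Throughout,
$$\theta=\frac{\lambda}{\alpha-1},\quad n=d+\alpha-1,\quad \sigma=\frac{\alpha-1}2,\quad \ell=(1+t)^{1/\alpha},\quad r=\sqrt{1+|x|^2}.$$

## 4 The Tail Law

### 4.1 Tails of the generated density

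We consider data densities of the form
$$\mu(x)=\int\varphi_z(x-z)\,\pi(dz),\qquad |\nabla^j\varphi_z(x)|\le Kr^{-d-2-j}\quad(j=0,1,2),\tag{5}$$
where $\pi$ is a probability measure and $(\varphi_z)$ is a measurable family of $C^2$ probability densities. With $\pi=\delta_0$, this already includes every Schwartz density, and hence every finite mixture of nondegenerate Gaussians. Set
$$\varepsilon_\pi(R)=\sup_{s\ge R}s^n\,\pi(|z|\ge s).$$
Inequalities between densities are understood almost everywhere.

**Theorem 4.1** (Tail law). *Suppose that (5) holds and $\varepsilon_\pi(R)\to0$. For every $T\ge1$, $Y_t$ converges almost surely as $t\downarrow0$, and the limit has a density $\nu$ with*
$$\nu\le C\mu,\qquad |\nu(x)-\theta\mu(x)|\le\omega(|x|)\,\mu(x).$$
*Here $\omega(R)\to0$ as $R\to\infty$, and neither $C$ nor $\omega$ depends on $T$.*

A heuristic balance explains the constant. Suppose that $q_t\approx hp_t$ far from the bulk. Jumps from the bulk deposit mass at rate $\lambda k$. This rate does not depend on how the sampler has distorted the bulk, whose mass is still close to one. By (3), the drift removes mass at rate $\alpha hk$. The density $hp_t$ must fall at rate $hk$ as $t$ decreases. Hence $\lambda-\alpha h=-h$, that is, $h=\theta$.

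The quantitative statement measures the effect of outlying components by
$$\Omega_t(x)=r^\sigma\!\int_{|z|\ge1}\Theta_t(r-|z|)\,|z|^{n-\sigma}\pi(dz),\qquad \Theta_t(u)=\int_u^\infty(\ell^2+v^2)^{-\alpha/2}dv .$$
Appendix A shows that
$$\Omega_t(x)\le C_{d,\alpha}\big[\varepsilon_\pi(\max(1,r/2))+\varepsilon_\pi(1)\,r^{-\sigma}\big].\tag{6}$$

**Theorem 4.2** (Pointwise estimate). *There is $\varepsilon_0=\varepsilon_0(d,\alpha,\lambda,K)\in(0,1]$ with the following property. Suppose that (5) holds and $\varepsilon_\pi(R_0)\le\varepsilon_0$ for some $R_0\ge1$. Then $Y_t$ converges almost surely as $t\downarrow0$, and the limit has a density $q_0=\nu$. For $0\le t\le T$ and $\tau\in(0,1]$, we have $q_t\le Cp_t$ and*
$$|q_t-\theta p_t|\le\Big[C_\tau\Big(\frac\ell r+\Omega_t\Big)+C\Big(\frac{t+\tau}T\Big)^{\sigma}\Big]p_t.\tag{7}$$
*The constant $C$ depends only on $d,\alpha,\lambda,K,R_0$, and $C_\tau$ depends in addition on $\tau$.*

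Both theorems, and the next corollary, are proved in Appendix D.

### 4.2 Rare modes

**Corollary 4.1** (Oversampling of a minority class). *Let $\mu=(1-w)\varphi_0+w\varphi_1(\cdot-z)$, where $\varphi_0,\varphi_1$ satisfy the bounds in (5), $|z|\ge1$ and $w|z|^n\le\varepsilon_0$. Then*
$$|\nu-\theta\mu|\le C\big(w|z|^n+r^{-1}+T^{-\sigma}\big)\mu .$$
*If generated samples are labelled at random according to the class posterior of $\mu$, the minority label has probability*
$$w\big(\theta+O(w|z|^n+|z|^{-1}+T^{-\sigma})\big).$$
*The constants depend only on $d,\alpha,\lambda,K$.*

### 4.3 First-order correction and sharpness

When $\theta\ne1$, the term $w|z|^n$ in the pointwise bound reflects a real distortion. For a Schwartz probability density $\varphi$ and a unit vector $e$, define
$$H(y)=\frac{\lambda(\theta-1)}\kappa\int_0^\infty\mathcal L\varphi(y+se)\,ds .$$

**Theorem 4.3** (Distortion of an isolated mode). *Fix $\varphi$ and $e$. For every $\delta\in(0,1)$ there is $\varepsilon_1>0$, and for every $\varepsilon\in(0,\varepsilon_1)$ there is $G<\infty$, such that the following holds. Let $\mu=\varphi*\pi$, $\varepsilon_\pi(1)\le2\varepsilon$ and $R,T\ge G$. Suppose that the restriction of $\pi$ to $\{R/G\le|z|\le GR\}$ is $\varepsilon R^{-n}\delta_{Re}$. Then*
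$$\big|\nu(x)-\big(\theta+\varepsilon H(x-Re)\big)\mu(x)\big|\le\delta\varepsilon\,\mu(x)\qquad\text{for }|x-Re|\le1/\delta .$$

**Corollary 4.2** (Sharpness). *Let $\theta\ne1$, as is the case for LIM. For every Schwartz probability density $\varphi$ there is $\pi$ with $\pi(|z|\ge R)=O(R^{-n})$ such that, for $\mu=\varphi*\pi$ and all large $T$, no constant $\theta'$ satisfies $\nu=(\theta'+o(1))\mu$ at infinity.*

The proofs are in Appendix E.

## 5 Examples

**Gaussian data.** The values $\alpha=1.8,\ 1.5,\ 1.2$ used in [1] give the factors $1.25,\ 2,\ 5$. For Gaussian data, the output of LIM has a Gaussian tail with the correct exponent and this extra prefactor. In particular, LIM is not exact for any finite mixture of nondegenerate Gaussians, and a longer horizon does not remove the bias.

**Brownian noise.** Take $\alpha=2$ and $\mu=f_1$. Then $b_t(x)=-x/(1+t)$, and the linear equation (4) gives $\nu=f_v$ with $v=\theta+(1-\theta)/(1+T)$. For $\theta\ne1$, the ratio $\nu/\mu$ grows or decays like $e^{c|x|^2}$. The same coefficient mismatch therefore changes the tail exponent under Brownian noise, but only the prefactor under stable noise.

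**Rare events.** In the setting of Theorem 4.1, $\nu(B)/\mu(B)\to\theta$ as $R\to\infty$, uniformly over sets $B\subset\{|x|>R\}$ with $\mu(B)>0$. The conditional law given $B$ is asymptotically correct. By choosing $\lambda$, one can thus oversample all sufficiently remote events by any prescribed factor, using the same score.

## 6 Limitation

The results concern the exact score in continuous time. They do not cover learned scores, the smooth $L_1$ training loss used in [1], or discretization, and we do not claim that they account for the experiments there. The error constants depend on $d$, and the condition that $w|z|^{d+\alpha-1}$ be small is restrictive in high dimension. We do not treat singular data or modes for which this quantity is large.

## 7 Conclusion

For smooth mixtures whose centres have tail $o(R^{-(d+\alpha-1)})$, omitting $d\bar Z_t$ has an exactly computable effect on the exact-score sampler. Remote events keep their shape and become $1/(\alpha-1)$ times as likely. The factor comes from a balance between jumps out of the bulk and the far field of the fractional score. The law can fail when the tail of the centres is of the critical order.

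## Appendix A. Kernel estimates

Unless stated otherwise, $C$ depends only on $d,\alpha,\lambda,K$, while $C'$ may also depend on $R_0$. We put $\Lambda=\lambda-(\alpha-1)$, so that $\theta\Lambda=\lambda(\theta-1)$. We often omit the index $t$.

Let $I_\rho u(x)=\int_{|y-x|>\rho}u(y)k(x-y)\,dy$, and let $I^1_\rho u(x)$ be the same integral with the extra factor $y-x$. Taylor's formula and symmetry give
$$\mathcal Lu=I_\rho u-\kappa_1\rho^{-\alpha}u+O\Big(\rho^{2-\alpha}\sup_{B(x,\rho)}|\nabla^2u|\Big),\qquad \mathcal Ju=I^1_\rho u+O\Big(\rho^{2-\alpha}\sup_{B(x,\rho)}|\nabla u|\Big),\tag{8}$$
where $\kappa_1=\int_{|y|>1}k$. For a probability density $u$ and $\rho=|x|/2$,
$$|I_\rho u(x)-k(x)|+\frac{|I_\rho^1u(x)+xk(x)|}{|x|}\le C\frac{k(x)}{|x|}\int|y|u(y)\,dy.\tag{9}$$
To prove (9), use the mean value theorem when $|y|<|x|/2$. When $|y|\ge|x|/2$, bound the two truncated kernels by $Ck(x)$ and $C|x|k(x)$.

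**Lemma A.1.** *Let the probability density $\varphi$ satisfy the bounds in (5), and put $\varphi^t=\varphi*f_t$. Then:*

1. *$|\nabla^j\varphi^t|\le C\ell^\alpha(\ell+|x|)^{-d-\alpha-j}$ for $j=0,1,2$.*
2. *$|\mathcal L\varphi^t|\le C(\ell+|x|)^{-d-\alpha}$ and $|\mathcal J\varphi^t|\le C$.*
3. *If $|x|\ge\ell$, then $|\mathcal L\varphi^t-k|+|\mathcal J\varphi^t+xk|/|x|\le Ck\ell/|x|$.*

*Proof.* If $|x|\le\ell$, put the derivatives on $\varphi$ when $t\le1$ and on $f_t$ when $t>1$.

If $|x|>\ell$, fix a smooth cutoff $\chi$ at scale $|x|$, equal to one on $B(0,|x|/4)$ and supported in $B(0,|x|/2)$. Then
$$\nabla^j\varphi^t(x)=(\nabla^j\varphi)*(\chi f_t)(x)+\varphi*\nabla^j((1-\chi)f_t)(x).$$
By (5) and (1), the two terms are at most $C|x|^{-d-\alpha-j}$ and $Ct|x|^{-d-\alpha-j}$. This proves part 1.

Part 2 follows from (8) with $\rho=(\ell+|x|)/2$. Part 3 follows from (8) with $\rho=|x|/2$, from (9), and from $\int|y|\varphi^t\le C\ell$. ∎

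*Proof of (6).* Summing over dyadic shells gives
$$\int_{|z|\ge R}|z|^{n-\sigma}\pi(dz)\le C\varepsilon_\pi(R)R^{-\sigma}\qquad(R\ge1).\tag{10}$$
Also $\Theta_t(u)\le\Theta_0(u)\le C(1+u_+)^{-2\sigma}$. Split the integral defining $\Omega$ at $|z|=r/2$. ∎

Under the hypotheses of Theorem 4.2, $\varepsilon_\pi(1)\le C'$. Since $n>1$, it follows that
$$\int|z|\,\pi(dz)\le C',\qquad\int|y|\,p_t(y)\,dy\le C'\ell.\tag{11}$$

## Appendix B. A comparison principle

For $t>0$, the drift $b_t$ is smooth. The posterior in (2) reweights $\mu$ by a decreasing function of $|X_0-x|$, so $|b_t(x)|\le\mathbb E|X_0-x|/t$. Hence (4) has a unique, non-exploding solution for every noise path.

Define
$$\mathcal Pu=-\partial_tu+\nabla\cdot(bu)-\lambda\mathcal Lu,\qquad \mathcal P^\rho u=\mathcal Pu+\lambda I_\rho u .$$
The value of $\mathcal P^\rho u$ at $x$ depends only on $u$ in $B(x,\rho)$. By (3) and the product rule,
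$$\mathcal P^\rho p=\lambda I_\rho p-\Lambda\mathcal Lp,\qquad \mathcal P^\rho(pW)=-p\,\partial_tW+J\cdot\nabla W-\lambda\Gamma_\rho W+W\,\mathcal P^\rho p,\tag{12}$$
where
$$\Gamma_\rho W(x)=\mathrm{p.v.}\!\int_{B(x,\rho)}(W(y)-W(x))\,p(y)\,k(x-y)\,dy .$$

In the rest of this appendix, $\mu$ is compactly supported and $t\in[t_0,T]$ with $t_0>0$. Constants here may depend on $\mu,t_0,T$. They do not enter the final estimates.

**Lemma B.1.** *The density $q$ is $C^1$ in $t$ and $C^2$ in $x$. It satisfies $\mathcal Pq=0$, and $p+q\le Cr^{-d-\alpha}$.*

*Proof.* By (1) and compact support, $m_t$ and all its spatial derivatives are bounded. The random flow $\Phi_t:Y_T\mapsto Y_t$ is therefore a diffeomorphism. Its derivatives of positive order, and those of its inverse, have deterministic bounds. Thus
$$q_t(x)=\mathbb E\big[f_{1+T}(\Phi_t^{-1}x)\det\nabla\Phi_t^{-1}(x)\big]$$
has bounded spatial derivatives, which are jointly continuous by stochastic continuity. Itô's formula gives $\mathcal Pq=0$ weakly, and hence classically.

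By (2), $Y_t/t=Y_T/T+\int_t^Tm_s(Y_s)s^{-2}ds+\xi_t$, where $\xi_t$ is isotropic stable. So $\Phi_t^{-1}x=T(x/t-\xi_t)+O(1)$. Bounded shifts change $f_{1+T}$ by a bounded factor, which gives
$$q_t(x)\le C\,\mathbb Ef_{1+T}(T(x/t-\xi_t))\le Cr^{-d-\alpha}.$$
The bound on $p$ follows from (1). ∎

We will use the following observation twice. Suppose that $v(t,x)=0$ with $t<T$, that $v(t,\cdot)\le0$ on $B(x,\rho)$, and that $v(s,x)\le0$ for $s$ slightly larger than $t$. Then $\partial_tv\le0$, $\nabla v=0$ and $\mathcal Lv\le I_\rho v$ at $(t,x)$. Therefore
$$\mathcal P^\rho v(t,x)\ge0.\tag{13}$$

**Lemma B.2.** *Let $u_1,\dots,u_m$ be bounded $C^{1,2}$ functions with $u_i\le Cr^{-d-\alpha}$ and $u_i(T,\cdot)\le0$. Suppose that at every point where $u_i=\max_ju_j>0$, there is $\rho>0$ with $\mathcal P^\rho u_i\le0$. Then all $u_i\le0$.*

*Proof.* Let $\Psi=t^{-\beta}r^{-d-1}$. We have $|\nabla\cdot(b\Psi)|\le C\Psi$, and (8) with $\rho=r/2$ gives $|\mathcal L\Psi|\le C\Psi$. For large $\beta$, therefore, $\mathcal P^\rho\Psi\ge\mathcal P\Psi>0$ for every $\rho$.

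Fix $\zeta>0$. The set where $\max_ju_j\ge\zeta\Psi$ is compact, because $\alpha>1$, and it does not meet $\{t=T\}$. If it is nonempty, take a point of it with largest $t$, and an index $i$ attaining the maximum there. Applying (13) to $u_i-\zeta\Psi$ gives $\mathcal P^\rho u_i>0$ for every $\rho$, a contradiction. Now let $\zeta\downarrow0$. ∎

## Appendix C. Barriers

Assume (5) and $\varepsilon_\pi(R_0)\le\varepsilon_0$.

### C.1 The far region

Let $F_A=\{(t,x):r\ge A\ell\}$, with $A\ge8R_0$. In this region we take $\rho=|x|/2$ and write $\mathcal GW=\mathcal P^\rho(pW)$. Define
$$W_1=\frac\ell r,\qquad W_2=\Big(\frac{t+\tau}T\Big)^\sigma,\qquad D=k\,r^{1+\sigma}\!\int_{|z|\ge1}s_z^{-\alpha}|z|^{n-\sigma}\pi(dz),$$
where $s_z=\sqrt{\ell^2+(r-|z|)^2}$.

**Lemma C.1.** *There are $C_0$ and $\varepsilon_0$, depending only on $d,\alpha,\lambda,K$, and $A_\tau$, depending also on $R_0$ and $\tau$, such that on $F_{A_\tau}$*
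$$\mathcal G1\ge\sigma k-C_0D,\qquad \mathcal GW_1\ge(\sigma k-C_0D)W_1,\qquad \mathcal GW_2\ge-\frac{C_0}\tau DW_2,$$
$$\mathcal G\Omega\ge D/2,\qquad 6C_0\Omega\le1 .$$

*Proof.* Write $o(1)$ for a quantity bounded on $F_A$ by $C\varepsilon_0+C'A^{-\sigma}$. It can be made small by choosing first $\varepsilon_0$, independently of $R_0$ and $\tau$, and then $A$. By (6), $\Omega=o(1)$.

*Step 1: the mixture.* Call a centre $z$ inner if $|z|<|x|/4$, and outer otherwise. The outer centres have total mass at most $C\varepsilon_\pi(R_0)\,rk$. For an outer centre, $kr^{1+\sigma}|z|^{n-\sigma}\ge1/C$ and $s_z\le2(\ell+|x-z|)$. Hence
$$\int_{\rm outer}(\ell+|x-z|)^{-d-\alpha}\pi(dz)\le CD .$$
Apply Lemma A.1(3) and (11) to the inner centres, and Lemma A.1(2) to the outer ones. This gives
$$|\mathcal Lp-k|\le C'kW_1+CD,\qquad |J+xk|\le\big(C'W_1+C\varepsilon_\pi(R_0)\big)rk.\tag{14}$$

For inner centres, also use $\varphi_z^t=\varphi_z+\int_0^t\mathcal L\varphi_z^s\,ds$ and $\varphi_z(x-z)\le CA^{\alpha-2}k(x)$. For outer centres, use Lemma A.1(1). Once $CA^{\alpha-2}\le\tau$, we obtain
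$$p\le(1+o(1))(t+\tau)k+C\ell^\alpha D.\tag{15}$$
On $B(x,\rho)$, Lemma A.1(1) gives
$$p+\ell|\nabla p|\le C\ell^\alpha k(x)+C\varepsilon_0rk(x)=o(1)\,\ell^{\alpha-1}rk(x).\tag{16}$$
Finally, (9), (11), (12) and (14) yield
$$\mathcal G1\ge(2\sigma-o(1))k-CD.\tag{17}$$

*Step 2: near jumps.* Suppose that $|u|+\ell|\nabla u|\le a$ on $B(x,\rho)$. Taylor's formula gives
$$\Big|\mathrm{p.v.}\!\int_{B(x,\rho)}(W(y)-W(x))u(y)k(x-y)\,dy\Big|\le Ca\,[W],$$
where
$$[W]=\ell^{2-\alpha}\!\sup_{B(x,\ell/2)}\!|\nabla^2W|+\ell^{1-\alpha}|\nabla W(x)|+\int_{\ell/2<|y-x|<\rho}\!|W(y)-W(x)|\,k(x-y)\,dy .$$
For $\beta\in\{-1,\sigma\}$, we have $[r^\beta]\le C\ell^{1-\alpha}r^{\beta-1}$.

The function $U_z=\Theta_t(r-|z|)$ is bounded by $C\ell^{1-\alpha}$. Its gradient is at most $Cs_z^{-\alpha}$ on $B(x,s_z/2)$, and its Hessian is at most $Cs_z^{-\alpha}/\ell$ on $B(x,\ell/2)$. Splitting the last integral at radius $s_z/2$ gives $[U_z]\le C\ell^{1-\alpha}s_z^{-\alpha}$.

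Write the increment of $r^\sigma U_z$ as
$$r(y)^\sigma\big(U_z(y)-U_z(x)\big)+U_z(x)\big(r(y)^\sigma-r(x)^\sigma\big).$$
Apply the preceding bound with $u=pr^\sigma$ and with $u=p$, use (16), and integrate in $z$. Together with the bound for $r^{-1}$, this proves
$$|\Gamma_\rho\Omega|\le o(1)(D+k\Omega),\qquad|\Gamma_\rho W_1|\le o(1)\,kW_1.\tag{18}$$

*Step 3: the three barriers.* By (14),
$$J\cdot\nabla W_1=(1+o(1))kW_1,\qquad J\cdot\nabla\Omega=(1+o(1))(D-\sigma k\Omega).$$
Moreover $\partial_tW_1=W_1/(\alpha\ell^\alpha)$, $\partial_tW_2=\sigma W_2/(t+\tau)$ and $\partial_t\Omega\le0$. Substituting these relations and (15), (17), (18) into (12) gives
$$\mathcal GW_1\ge\big[(1-\tfrac1\alpha+2\sigma-o(1))k-CD\big]W_1,$$
$$\mathcal GW_2\ge\big[(\sigma-o(1))k-CD/\tau\big]W_2,$$
$$\mathcal G\Omega\ge(1-o(1)-C\Omega)D+(\sigma-o(1))k\Omega .$$
With (17) and $\Omega=o(1)$, these prove the lemma. ∎

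### C.2 The near region

**Lemma C.2.** *For each $A$ there are $\eta,c_0>0$, depending only on $A,d,\alpha,\lambda,K,R_0$, such that $\mathcal P^{\eta\ell}p\ge c_0\ell^{-d-\alpha}$ whenever $r\le2A\ell$.*

*Proof.* Let $u(y)=\ell^dp(\ell y)$. This probability density has bounded $C^2$ norm and bounded first moment. By (12) and scaling, it suffices to bound $\lambda I_\eta u-\Lambda\mathcal Lu$ from below on $|x|\le2A$.

A fixed ball carries at least $3/4$ of the mass of $u$, while $B(x,\eta)$ carries at most $1/4$ for small $\eta$. Hence $I_\eta u(x)\ge c_1>0$ for all small $\eta$.

If $\Lambda\ge0$, then (8) gives
$$\lambda I_\eta u-\Lambda\mathcal Lu\ge(\alpha-1)c_1-C\eta^{2-\alpha},$$
which suffices.

If $\Lambda<0$, use (8) to fix $\eta_1$ such that $\mathcal Lu\ge-\kappa_1\eta_1^{-\alpha}u$. Using (8) again,
$$I_\eta u\ge\kappa_1(\eta^{-\alpha}-\eta_1^{-\alpha})u-C\eta^{2-\alpha}.$$
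Average this with $I_\eta u\ge c_1$. For small $\eta$ we get $\lambda I_\eta u+|\Lambda|\mathcal Lu\ge\lambda c_1/4$. ∎

## Appendix D. Proofs of the tail estimates

### Proof of Theorem 4.2

In Steps 1 and 2, $\mu$ is compactly supported, and Lemma B.2 is applied on $[t_0,T]$ for arbitrary $t_0>0$.

*Step 1: a bounded ratio.* Take $A=A_1$ from Lemma C.1 and set
$$\overline W=1+2AW_1+6C_0\Omega,\qquad u_1=q-Mp\overline W,\qquad u_2=q-3Mp .$$
By (11), $\mu$ gives mass at least $1/2$ to $B(0,C')$. By (1), then, $f_{1+T}\le C'p_T$. So $u_1,u_2\le0$ at time $T$ when $M$ is large.

Where $\overline W\le3$, we have $AW_1\le1$, so the point lies in $F_A$. Lemma C.1 gives
$$\mathcal G\overline W\ge\sigma k-C_0D(1+2AW_1)+3C_0D\ge\sigma k .$$
Since $q$ has mass one, $\mathcal P^{|x|/2}u_1\le Ck-M\sigma k$.

Where $\overline W\ge3$, either the point is outside $F_A$, or $6C_0\Omega\le1$ forces $2AW_1\ge1$. In both cases $r\le2A\ell$. Lemma C.2 gives
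$$\mathcal P^{\eta\ell}u_2\le\big(\lambda\kappa\eta^{-d-\alpha}-3Mc_0\big)\ell^{-d-\alpha}.$$

Both upper bounds are negative for a large $M$ depending only on $d,\alpha,\lambda,K,R_0$. Lemma B.2 yields $q\le3Mp$. In particular, $\int|y|q_t\le C'\ell$.

*Step 2: the constant.* On $F_{A_\tau}$, with $\rho=|x|/2$,
$$\mathcal P^\rho(q-\theta p)=\lambda I_\rho q-\theta\lambda I_\rho p+\theta\Lambda\mathcal Lp .$$
By (9) and (14), each of $I_\rho q$, $I_\rho p$ and $\mathcal Lp$ has leading term $k$. These terms cancel, because $\lambda-\theta\lambda+\theta\Lambda=0$. Thus
$$|\mathcal P^\rho(q-\theta p)|\le C'kW_1+CD.\tag{19}$$

Let $M_0=3M+\theta$ and $M_1\ge A_\tau M_0$. For either sign, put
$$u=\pm(q-\theta p)-p\,(M_1W_1+M_2\Omega+M_0W_2).$$
Since $|q-\theta p|\le M_0p$ and $W_2(T)\ge1$, we have $u(T,\cdot)\le0$. Where $u>0$, we have $M_1W_1<M_0$ and $W_2<1$. Such a point lies in $F_{A_\tau}$. There, (19) and Lemma C.1 give
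$$\mathcal P^\rho u\le(C'-\sigma M_1)kW_1+\big(C+C_0M_0(1+\tau^{-1})-M_2/2\big)D .$$
This is nonpositive for large $M_1$ and $M_2$. Lemma B.2 proves (7) for $t>0$. Note that $M_0$ does not depend on $\tau$.

*Step 3: general data.* Multiply each $\varphi_z$ by a smooth cutoff at scale $N$ and renormalize. Move the mass of $\pi$ outside $B(0,N)$ to the origin. For large $N$, the resulting density $\mu^N$ satisfies (5) with a fixed multiple of $K$, and we choose $\varepsilon_0$ for that multiple. The operation increases neither $\varepsilon_\pi$ nor $\Omega$.

Since $\mu^N\to\mu$ in $L^1$, the functions $p^N$ and $J^N=\mu^N*(-xf_t/t)$ converge uniformly on $[t_0,T]\times\mathbb R^d$. Hence $b^N\to b$ locally uniformly. The limit is locally Lipschitz and (4) does not explode. So solutions with the same initial point and noise converge pathwise. The bounds of Steps 1 and 2 pass to the weak limit.

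*Step 4: time zero.* By $q\le C'p$ and (2),
$$\mathbb E\int_0^T|b_t(Y_t)|\,dt\le C'\int_0^T\frac{\mathbb E|L_t|}t\,dt<\infty .$$
Thus $Y_t$ converges almost surely. Since $p_t\to\mu$ in $L^1$, both bounds pass to $t=0$. ∎

### Proof of Theorem 4.1

Choose $R_0$ with $\varepsilon_\pi(R_0)\le\varepsilon_0$. By (6), $\Omega_0(x)\to0$ as $|x|\to\infty$. At $t=0$, the bracket in (7) therefore has upper limit at most $C\tau^\sigma$, uniformly in $T\ge1$. Let $\tau\downarrow0$. ∎

### Proof of Corollary 4.1

Here $\varepsilon_\pi(1)=w|z|^n$. The first claim follows from (6) and (7) with $R_0=\tau=1$.

The minority label has probability $w\int\varphi_1(x-z)\,\nu(x)/\mu(x)\,dx$. The second claim follows from the first and from $\int\varphi_1(x-z)r^{-1}dx\le C/|z|$. ∎

## Appendix E. Proofs of sharpness

### Proof of Theorem 4.3

Choose coordinates with $e=e_1$, and put $y=x-Re$ and $w=\varepsilon R^{-n}$. We require $2\varepsilon\le\varepsilon_0$, so Theorem 4.2 applies with $R_0=\tau=1$ and uniform constants.

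We argue for the approximations $\mu^N$ of Step 3 with $N$ large, so that Lemma B.1 is available. They satisfy the same assumptions on $\pi$. Write $\tilde\varphi$ for the truncated kernel, which converges to $\varphi$ in the Schwartz topology. The function $H$ is always the one defined from $\varphi$.

*Step 1: preliminary bounds.* Let $g=(q/p-\theta)/\varepsilon$ and $t\le1$. By (6) and (7), for large $G$,
$$|g|\le C_1\qquad\text{on }|y|\le R/4.\tag{20}$$
For bounded $y$, the atom at $Re$ contributes at most $2\varepsilon\Theta_0(y_1)$ to $\Omega$. By (10), the other centres contribute at most $C\varepsilon G^{-\sigma}$. Hence, uniformly for bounded $y$,
$$|g|\le C_1\Theta_0(y_1)+o(1)\qquad(G\to\infty).\tag{21}$$
The constant $C_1$ does not depend on $\varepsilon$.

By (8), every derivative of $\mathcal L\varphi$ is $O((1+|y|)^{-d-\alpha})$. So $H$ has bounded derivatives and tends to zero uniformly as $y_1\to+\infty$. Also,
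$$\kappa\,\partial_1H=-\theta\Lambda\mathcal L\varphi .$$

*Step 2: a local barrier.* Choose $L>1+1/\delta$ such that
$$C_1\Theta_0(L)+\sup_{y_1\ge L}|H|<\delta/2,$$
and put $c_2=\kappa\delta(1+L^2)^{-\alpha/2}$. Choose $t_1\in(0,1)$ such that
$$|\theta\Lambda|\,\|\mathcal L\tilde\varphi^t-\mathcal L\varphi\|_\infty\le c_2/2$$
for $t\le t_1$ and all large $N$.

Let $\chi$ be smooth and nondecreasing, zero on $(-\infty,1/\delta]$ and one on $[1+1/\delta,\infty)$. Define
$$\psi=H(y)+\delta\big(1+\Theta_0(y_1)\big)+(C_1+\|H\|_\infty)\Big(\frac t{t_1}+\chi(-y_1)+\sum_{j\ge2}\chi(|y_j|)\Big).$$
This function does not depend on $\varepsilon$. For $t\le t_1$ and $|y|_\infty\le L$, it satisfies
$$\theta\Lambda\mathcal L\tilde\varphi^t+\kappa\,\partial_1\psi\le-c_2/2.\tag{22}$$
By (20) and (21), for large $G$ we have $g<\psi$ on the cube $|y|_\infty\le L+1$ at time $t_1$. The same holds on the collar $L\le|y|_\infty\le L+1$ at all times $t\le t_1$.

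*Step 3: no contact.* Suppose that $g\ge\psi$ somewhere in the cube at a time in $(0,t_1]$. At the largest such time there is a contact point with $|y|_\infty<L$. Apply (13) there to $q-(\theta+\varepsilon\psi)p$, with $\rho=1$:
$$0\le\lambda I_1(q-\theta p)+\theta\Lambda\mathcal Lp-\varepsilon\,\mathcal P^1(p\psi).\tag{23}$$

Take $G\ge\varepsilon^{-2}$, so that $R^{-d-\alpha}\le\varepsilon w$. For large $G$, all centres other than $Re$ are at distance at least $R/2$ from $B(x,1)$. Lemma A.1 and (8) give
$$\mathcal Lp=w\,\mathcal L\tilde\varphi^t(y)+O(\varepsilon w),\qquad\|p\|_{C^2(B(x,1))}+I_1p\le Cw .$$
Using (20) on $|y|\le R/4$ and total mass outside that ball,
$$|I_1(q-\theta p)|\le C\varepsilon I_1p+CR^{-d-\alpha}\le C\varepsilon w .$$
By (14), $J=-\kappa R^{-n}e+O(\varepsilon R^{-n})$. So (12) gives
$$\varepsilon\,\mathcal P^1(p\psi)=-\kappa w\,\partial_1\psi+O(\varepsilon w).$$
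The implied constants may depend on $\psi$ and $L$, but not on $\varepsilon$.

Dividing (23) by $w$ and using (22), we obtain $0\le-c_2/2+O(\varepsilon)$. This is impossible for small $\varepsilon$. Therefore $g<\psi$ throughout the cube.

The same argument applies with $(g,H)$ replaced by $(-g,-H)$. Let $N\to\infty$ and then $t\downarrow0$. On $|y|\le1/\delta$, this proves the asserted bound with $\delta(1+\|\Theta_0\|_\infty)$ in place of $\delta$. Starting from a smaller $\delta$ completes the proof. ∎

### Proof of Corollary 4.2

At a global maximum of $\varphi$ we have $\mathcal L\varphi<0$, so $e\cdot\nabla H\ne0$ there. Thus $H$ is nonconstant on a ball $B$ on which $\varphi>0$. Choose $\delta$ such that $B\subset B(0,1/\delta)$ and the oscillation of $H$ on $B$ exceeds $3\delta$. Fix $\varepsilon<\min(\varepsilon_1,1/2)$.

Let $R_i=(i+1)!$ for $i\ge1$. Let $\pi$ give mass $\varepsilon R_i^{-n}$ to $R_ie$, and the remaining mass to the origin. Then
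$$\varepsilon_\pi(1)\le\varepsilon\sum_{j\ge0}2^{-nj}\le2\varepsilon .$$
For $T\ge G$, Theorem 4.3 applies at $R_ie$ for all large $i$. The essential oscillation of $\nu/\mu$ on $R_ie+B$ is therefore at least $\delta\varepsilon$ for all large $i$. So $\nu/\mu$ has no limit at infinity. ∎
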